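# Minimum Age-of-Information with Speculative Edge Computing for Memoryless Sources and Symmetric Feedback Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queueing analyses of age-of-information (AoI) in mobile edge computing (MEC) process a message after it arrives, so the computing time is a floor on the age. A server with many cores can instead start on guesses of messages that do not exist yet. We study the minimum average AoI over all codes and all such schedules. A message is the history of an i.i.d. finite-alphabet source of entropy $H$. Its status is a black-box function that takes $\tau$ sequential slots on one of $M$ cores. The link is a symmetric discrete memoryless channel with feedback and capacity $C>H$. We prove that the minimum average AoI is

$$\frac{V}{2H(C-H)}+\Big(\tau-\frac{\log_2 M}{H}\Big)^+$$

up to an error of explicit order, where $V$ is the source varentropy plus the channel dispersion. When $M\ge\tau$ and $\log_2M/(H\tau)$ stays away from one, this error is logarithmic in $1/(C-H)$ and in the inverse decoding error probability, uniformly in $\tau$ and $M$. In contrast, speculation saves a single local core only a bounded number of slots.

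## I. Introduction

In online games, augmented reality and remote control, raw data must go through a long computation before it can be used. The freshness of the result is measured by the AoI [1], the time since the generation of the newest message whose status is available. Kuang, Gong, Chen and Ma [2] asked how far MEC can reduce this age, and when it beats local computing. They described both schemes by a two-node tandem queue and found its average AoI for zero-wait sampling, exponential times and first-come-first-served processing.

Later work covered partial offloading [3], queue management [4], optimal scheduling with deterministic times [5], optimal peak AoI [6] and multi-step processing [7]. In the absence of computing, Zhong and Yates [8] studied the age of a stream compressed by block codes. Sahai [9] bounded the fixed-delay error exponent of streaming with feedback, and his bound is tight for erasure channels.

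The MEC analyses [2]–[7] optimize within one architecture: a packet is formed, and then it is transmitted and processed. Neither the packet nor this order is forced. In particular, a server can compute on predicted inputs, as practical systems do [10], [11]. So these analyses leave open how fresh a computed status can be with a given link and a given server.

In this paper we answer that question for messages that are histories of an i.i.d. source, with deterministic black-box computing and a symmetric feedback channel. The limit is again described by a two-node tandem, but one that carries bits of information. The first node is a queue. The second is a delay of $\tau$ slots with a credit of $\log_2 M$ bits. Up to the stated error, no protocol beats this tandem and one explicit protocol matches it. This gives a closed-form average AoI and a comparison of local and remote computing in which both are optimized.

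Several ingredients are known. Executing the most probable branches first is disjoint eager execution [12]. That one tree of $M$ guesses reaches depth about $\log_2M/H$ is familiar from Tunstall parsing [13] and speculative decoding [14]. Our encoder is posterior matching [15], [16] with random cyclic shifts [17], applied to a stream as in [18]. Our converse starts from a list-decoding change of measure as in [19]. The contribution is the joint steady-state limit, with matching bounds that remain valid near capacity and under a hard limit on the number of cores.

## II. Model and Formulation

### A. Local computing and remote computing model

Time is slotted and logarithms are binary. At time $t=1,2,\dots$ a device observes a letter $X_t$. The letters are i.i.d. on a finite alphabet of size at least two, and each letter has probability at least $p_0>0$. Message $s$ is the history $X^s=(X_1,\dots,X_s)$, for example the input log of a game. Its status is $F(X^s)$ for a fixed function $F$. A *word* is any finite string, and it is *true* if it equals some $X^s$.

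The function $F$ is a black box. A word $x$ is *finished*, and $F(x)$ becomes known, once it has been served in $\tau\ge1$ slots, which need not be consecutive. A processor with $M$ cores serves at most $M$ distinct words per slot. Any word may be served, including one that is longer than the current time. Storage is unlimited, and the empty word is always finished.

In *remote computing*, the device uses a finite memoryless channel $W(y|a)$ once at each time. We assume the channel is *symmetric*: some input law of full support has an output law $Q$ such that the distribution of $\log\frac{W(Y|a)}{Q(Y)}$, with $Y\sim W(\cdot|a)$, is the same for all $a$. The mean of this distribution is the capacity $C$, and its variance is the dispersion $V_W$. Binary symmetric channels and packet erasure channels are examples.

A *protocol* may use private and shared randomness. At time $t$ it acts as follows.

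1. The device chooses an input $a_t$ from $X^t$ and the past outputs $Y^{t-1}$.
2. From $Y^t$, the server chooses the words to serve in slot $t$, the interval $(t,t+1]$.
3. From $Y^t$, the server declares an estimate $\hat X_t$ of length at most $t$. It must be true with probability at least $1-\delta$, where $0<\delta\le1/2$.

Let $U(t)$ be the length of the longest finished true prefix of $\hat X_t$. Thus only correct statuses count. The average AoI is

$$\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[\Delta(t)],\qquad \Delta(t)=t-U(t),$$

and $\Delta_s^*$ denotes its infimum over protocols. A protocol is *decode-then-compute* if it serves only prefixes of its current estimate.

In *local computing*, a single core sees the source directly, so $\hat X_t=X^t$. It needs $\tau_l$ slots per word and may also speculate. Its minimum average AoI is $\Delta_l^*$.

### B. Unified model

Let $h(x)$ be minus the logarithm of the probability of the word $x$. Put $h_t=h(X_t)$ and $I(s)=h(X^s)$. The $h_t$ have mean $H$ and variance $V_X$. Also put

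$$i_t=\log\frac{W(Y_t|a_t)}{Q(Y_t)},\qquad J(u,t)=\sum_{u<v\le t}i_v .$$

By symmetry, the law of $i_t$ given the whole source and the past is fixed. Hence, under every protocol, the $i_t$ are i.i.d. and independent of the source. Choose $\alpha,\beta>0$, depending only on $p_0$ and the channel, with $\alpha\le h_t\le\beta$ and $|i_t|\le\beta$.

The first node receives $h_t$ bits and offers $i_t$ bits of service at time $t$. Its cumulative output is

$$\Gamma(t)=\min_{0\le u\le t}\,[I(u)+J(u,t)].\tag{1}$$

Its backlog $B(t)=I(t)-\Gamma(t)$ obeys $B(t)=(B(t-1)+h_t-i_t)^+$. For $t\ge\tau$, the cumulative output of the second node is

$$\Theta(t)=\min\{\Gamma(t),\ \Gamma(t-\tau)+\log M\}.\tag{2}$$

The first term says that a message must be identified by time $t$. The second says that it must have been narrowed down to $M$ candidates $\tau$ slots earlier. The age of the tandem is

$$A(t)=\#\{1\le s\le t:\ I(s)>\Theta(t)\},$$

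and its law does not depend on the protocol.

## III. Average AoI

We state the results first. We then calculate the age of the tandem, show that it is a lower bound and that it is achievable, and return to the two computing models.

### A. Main Result

Let $\varepsilon=C-H>0$, $V=V_X+V_W$, and

$$\ell=\log\Big(2+\frac1\varepsilon\Big)+\log\frac1\delta,\qquad \omega=\frac{\tau}{\sqrt\tau+|H\tau-\log M|}.$$

All constants, including those in $O(\cdot)$, depend only on $p_0$ and the channel.

**Theorem 1.** *In the remote computing model with $C>H$, for all $\tau\ge1$, $M\ge1$ and $0<\delta\le1/2$,*

$$\Delta_s^*=\frac{V}{2H(C-H)}+\Big(\tau-\frac{\log M}{H}\Big)^++O\Big(\ell+\omega+\frac\tau M\Big).\tag{3}$$

*Every decode-then-compute protocol, with any number of cores, has*

$$\bar\Delta\ge\frac{V}{2H(C-H)}+\tau-O(\ell).\tag{4}$$

**Theorem 2.** *In the single-core local computing model, $\Delta_l^*=\frac32\tau_l+O(1)$.*

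The term $\omega$ is at most $\sqrt\tau$, and it is bounded when $\log M/(H\tau)$ stays away from one. Fix the source, the channel, $\delta$ and $\eta>0$, and let $M\ge\tau$. If $\log M\le(1-\eta)H\tau$, the minimum age is within a constant of $\tau-\log M/H$. If $\log M\ge(1+\eta)H\tau$, it is bounded however long the computation takes.

### B. Calculation of Average AoI in the unified model

Call a family $(Z_t)$ of random variables *small* if there is a constant $\kappa$ with

$$P\big(Z_t>\kappa(\ell+x)\big)\le2^{-x}\quad\text{for all }t\text{ and all }x\ge0.$$

Then $E[Z_t^+]=O(\ell)$ and $E[(Z_t^+)^2]=O(\ell^2)$. Sums and positive constant multiples of small families are small. If $L_t\ge0$ and $E[L_t]\le2^{O(\ell)}$, then $\log(L_t+1)$ is small by Markov's inequality.

We will often use the following rule. If $Z$ is small, there is a small $Z^*$ with

$$Z_v\le Z_t^*+O\big(\log(|t-v|+1)\big)\quad\text{for all }t,v.\tag{5}$$

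To see this, take $Z_t^*=\sup_v[Z_v-2\kappa\log(|t-v|+1)]$ and apply a union bound over $v$.

For a real constant $\kappa$, define

$$\Gamma_\kappa(t)=\min_{0\le u\le t}[I(u)+J(u,t)+\kappa\log(t-u+1)].$$

**Lemma 1.** *(a) $|\Gamma_\kappa(t)-\Gamma(t)|$ is small, and $E[B(t)^2]\le2^{O(\ell)}$.*

*(b) There is a small $Z$ such that, for all $u\le t$, both $J(u,t)$ and $\Gamma(t)-\Gamma(u)$ lie between $\alpha(t-u)/2-Z_t$ and $\beta(t-u)$.*

*Proof.* (a) Let $L_t$ be the largest $k\le t$ such that

$$\sum_{t-k<v\le t}(h_v-i_v)\ge-|\kappa|\log(k+1).$$

Comparison with $u=t$ shows that every minimizer $u$ in $\Gamma(t)$ or $\Gamma_\kappa(t)$ has $t-u\le L_t$. So $|\Gamma_\kappa(t)-\Gamma(t)|\le|\kappa|\log(L_t+1)$ and $B(t)\le2\beta L_t$.

If $k$ exceeds both $\varepsilon^{-3}$ and a large constant, then $|\kappa|\log(k+1)\le\varepsilon k/2$. For such $k$, Hoeffding's inequality gives

$$P(L_t=k)\le e^{-\varepsilon^2k/(32\beta^2)}\le e^{-k^{1/3}/(32\beta^2)}.$$

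Hence $E[L_t^2]\le2^{O(\ell)}$, which proves (a).

(b) Let $Z_t=\max_{u\le t}[\alpha(t-u)/2-J(u,t)]$. Since $C>H\ge\alpha$, this is the maximum of a random walk with bounded steps and drift at most $-\alpha/2$. It therefore has a uniform exponential tail. This proves the claim for $J$. The claim for $\Gamma$ follows, because (1) and $\Gamma\le I$ give

$$\min_{u\le w\le t}[I(w)-I(u)+J(w,t)]\le\Gamma(t)-\Gamma(u)\le J(u,t).\tag{6}$$

∎

**Lemma 2.** *For all sufficiently large $t$,*

$$E[A(t)]=\frac{V}{2H\varepsilon}+\Big(\tau-\frac{\log M}H\Big)^++O(\ell+\omega).$$

*Proof.* We first convert slots into bits. Let $\chi_s$ be the indicator of $I(s)>\Theta(t)$. Then $\sum_{s\le t}h_s\chi_s$ is within $\beta$ of $I(t)-\Theta(t)^+$. Also $\Theta^+-\Theta$ is small, by Lemma 1(b) with $u=0$.

Replace $h_s$ by an independent copy. All $I(u)$ with $u\ge s$ move by a common amount $d$ with $|d|\le\beta$, and $\Theta(t)$ moves by an amount between $0$ and $d$. The new indicator is independent of $h_s$ and has the same mean as $\chi_s$. It equals $\chi_s$ unless $|I(s)-\Theta(t)|\le\beta$. Hence

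$$|E[h_s\chi_s]-HE[\chi_s]|\le\beta\,P(|I(s)-\Theta(t)|\le\beta).$$

On any sample path, at most $2\beta/\alpha+1$ indices $s$ satisfy the last condition. Sum over $s$ and write $N=\Gamma(t)-\Gamma(t-\tau)$. By (2),

$$HE[A(t)]=E[B(t)]+E[(N-\log M)^+]+O(\ell).\tag{7}$$

For the first node we use Kingman's calculation [20]. The backlog increases in distribution to a stationary $B$, which has a finite second moment by Lemma 1(a). Let $G=(i-h-B)^+\le\beta$ be the unused service in one stationary step. Equating first and second moments before and after the step gives

$$E[G]=\varepsilon,\qquad 2\varepsilon E[B]=V+\varepsilon^2-E[G^2].$$

Therefore $E[B(t)]\uparrow E[B]=V/(2\varepsilon)+O(1)$.

For the second node, $N=I(t)-I(t-\tau)-B(t)+B(t-\tau)$, so $E[N]\to H\tau$. With both maxima taken over $t-\tau\le w\le t$, put

$$\Xi=\max_w|I(w)-I(t-\tau)-H(w-t+\tau)|+\max_w|J(w,t)-C(t-w)|.$$

Doob's inequality gives $E[\Xi^2]=O(\tau)$. The expression for $N$ and (6) give

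$$-\Xi\le N-H\tau\le\Xi+\min\{\varepsilon\tau,\,B(t-\tau)\}.$$

The last minimum has second moment at most $\varepsilon\tau E[B]=O(\tau)$. So $y=N-H\tau$ satisfies $E[y^2]=O(\tau)$ and $E[y]\to0$. With $z=H\tau-\log M$,

$$0\le(z+y)^+-z^+-y\mathbf 1\{z>0\}\le\min\{|y|,\ y^2/|z|\}.$$

Thus $E[(N-\log M)^+]=z^++O(\omega)+o(1)$. Substituting in (7) completes the proof. ∎

Since $h_s\ge\alpha$, moving a threshold by $x$ bits changes the number of $I(s)$ above it by at most $x/\alpha+1$. A small error in bits therefore costs $O(\ell)$ in mean age.

### C. Lower bound for all protocols

**Lemma 3.** *Under any protocol, let the server choose a list of at most $m$ words at time $t$. Let $\Lambda_t$ be the largest $I(s)$ such that $X^s$ is in the list, or $s\le t$ and $X^s$ is a prefix of a listed word. Put $\Lambda_t=0$ if there is no such $s$. Then $\Lambda_t-\Gamma(t)-\log m$ is small.*

*Proof.* Fix $u\le t$. Let $P'$ be the law obtained by drawing $Y_{u+1},\dots,Y_t$ independently from $Q$, regardless of the inputs. The true law has density $2^{J(u,t)}$ with respect to $P'$.

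Under $P'$, the pair formed by the list and $X^u$ is independent of the letters after $u$. Given this pair, a candidate word $x$ longer than $u$ is true with probability at most $2^{I(u)-h(x)}$. There are at most $m(t-u+1)$ such candidates. True words of length at most $u$ have $h(x)\le I(u)$. Hence

$$E'[2^{\Lambda_t-I(u)}]\le1+m(t-u+1).$$

On the event below, the density is at most $2^{\Lambda_t-I(u)-\gamma}/m$. Therefore

$$P\big(\Lambda_t>I(u)+J(u,t)+\log m+\gamma\big)\le2(t-u+1)2^{-\gamma}.$$

Replace $\gamma$ by $\gamma+3\log(t-u+1)$ and sum over $u$. This gives $P(\Lambda_t>\Gamma_3(t)+\log m+\gamma)\le4\cdot2^{-\gamma}$, and Lemma 1(a) finishes the proof. ∎

Apply Lemma 3 to the list $\{\hat X_t\}$. It shows that $I(U(t))-\Gamma(t)$ is small.

Next, a nonempty word finished by time $t$ was served in some slot $v\le t-\tau$. Apply Lemma 3 to the words served in each slot. For a small $Z$,

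$$I(U(t))\le\log M+\max_{v\le t-\tau}[\Gamma(v)+Z_v].$$

As $v$ moves back from $t-\tau$, Lemma 1(b) makes $\Gamma(v)$ fall linearly, while (5) lets $Z_v$ grow only logarithmically. So the maximum exceeds $\Gamma(t-\tau)$ by a small amount.

Together these bounds show that $I(U(t))-\Theta(t)$ is small. Hence $E[\Delta(t)]\ge E[A(t)]-O(\ell)$, and Lemma 2 gives the lower bound in (3).

In a decode-then-compute protocol, every word served in slot $v$ is a prefix of $\hat X_v$. The same argument then applies with $M$ replaced by $1$, for which $\omega=O(1)$. This proves (4).

### D. A matching protocol

#### 1) Transmission

Divide the circle $\mathbb R/\mathbb Z$ into one arc per channel input, with lengths given by the input law that induces $Q$. Place inputs with identical rows of $W$ next to each other. Let $\lambda(\theta)$ be the input at the point $\theta$. The device and the server share i.i.d. uniform shifts $\phi_1,\phi_2,\dots$.

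Let $\pi_v(x)$ be the probability that $x$ is true, given the outputs and shifts up to time $v$. At time $v$, lay out the words of length $v$ around the circle in lexicographic order, as arcs of lengths $\pi_{v-1}(x)$. Every shorter word then also occupies an arc.

The device privately picks a uniform point $\xi_v$ in the arc of $X^v$ and sends $\lambda(\xi_v+\phi_v)$. By Bayes' rule, for $|x|\le v$,

$$\pi_v(x)=\frac1{Q(Y_v)}\int_{\mathrm{arc}(x)}W\big(Y_v|\lambda(\xi+\phi_v)\big)\,d\xi.\tag{8}$$

Letters after time $v$ keep their prior law.

The estimate $\hat X_v$ is the longest word of length at most $v$ with $\pi_v>1-\delta$. Such words are nested because $\delta\le1/2$, and $\hat X_v$ is false with probability less than $\delta$. Define

$$n(t)=\max\{s\le t:\ \pi_v(X^s)>1-\delta\text{ for all }v\ge t\}.$$

This is nondecreasing, and $X^{n(t)}$ is a prefix of $\hat X_t$. It is used only in the analysis.

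**Lemma 4.** *$|I(n(t))-\Gamma(t)|$ is small, and $E[(t-n(t))^2]\le2^{O(\ell)}$.*

*Proof.* Let $s(t)$ be the largest $s\le t$ with $I(s)\le\Gamma(t)$, or $0$ if there is none. Then $I(s(t))\ge\Gamma(t)-\beta$ and $t-s(t)\le1+B(t)/\alpha$.

*Step 1: $-\log\pi_t(X^{s(t)})$ is small.* Write $s=s(t)$, and assume $s\ge1$, since otherwise the posterior is one. Let $r_v$ be the distance from $\xi_v+\phi_v$ to the nearest endpoint of an input arc, with $r_0=1$. The point $\xi_v+\phi_v$ is uniform, so $-\log r_v$ is small. By (5), there are a small $Z$ and a constant $\kappa$ with

$$\beta-\log r_u\le Z_t+\kappa\log(t-u+1)\quad\text{for all }u\le t.$$

Call a time $v$ *narrow* if $\pi_{v-1}(X^{\min(s,v)})<r_v$. At a narrow time, the whole arc of $X^{\min(s,v)}$ is mapped to the transmitted input. So (8) gives $\pi_v(X^s)=2^{i_v}\pi_{v-1}(X^s)$. At any other time, a sub-arc of length $r_v$ is mapped to that input, and so $\pi_v(X^{\min(s,v)})\ge r_v2^{-\beta}$.

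Let $u$ be the last time up to $t$ that is not narrow, or $0$ if there is none. Then

$$\log\pi_t(X^s)\ge I(\min(s,u))-I(s)+J(u,t)-\kappa\log(t-u+1)-Z_t .$$

If $u\le s$, the right side is at least $\Gamma_{-\kappa}(t)-\Gamma(t)-Z_t$, and Lemma 1(a) applies. If $u>s$, the two $I$ terms cancel, and Lemma 1(b) applies.

*Step 2: the posterior quickly approaches one and stays there.* Fix a deterministic $s\le t$. For $v\ge t$, let $R_v=(1-\pi_v(X^s))/\pi_v(X^s)$. If $R_v$ reaches zero, it stays zero.

For $v>t$, condition on $X^s$ and on the outputs and shifts before $v$. The point $\xi_v$ is then uniform on the arc of $X^s$. Let $P_1$ and $P_0$ be the averages of $W(\cdot|\lambda(\xi+\phi_v))$ over this arc and over its complement. Given $\phi_v$, the output has law $P_1$, and $R_v=R_{v-1}P_0(Y_v)/P_1(Y_v)$. So the conditional mean of $\sqrt{R_v}$ is $\rho(w)\sqrt{R_{v-1}}$, where $w$ is the length of the arc and

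$$\rho(w)=E_\phi\sum_y\sqrt{P_0(y)P_1(y)}\le1 .$$

Suppose $\rho(w)=1$ for some $0<w<1$. Then $P_1=P_0=Q$ for every shift. Differentiating in the shift shows that $W(\cdot|\lambda(\theta))$ has period $w$. This is impossible, because $C>0$ and so each distinct row of $W$ occupies a single proper arc.

As $w$ tends to $0$ or $1$, $\rho(w)$ tends to $E_\theta\sum_y\sqrt{Q(y)W(y|\lambda(\theta))}<1$. By continuity, $\rho(w)\le\rho$ for a constant $\rho\in(0,1)$.

It follows that $\rho^{t-v}\sqrt{R_v}$ is a nonnegative supermartingale. Apply its maximal inequality and a union bound over $s\le t$. Outside an event of probability $2\cdot2^{-x}$,

$$\sqrt{R_v}\le2^x(t-s+1)^2\rho^{v-t}\sqrt{R_t}\quad\text{for all }s\le t\le v.$$

Now take $s=s(t)$. Then $\log R_t$ is small by Step 1, and $\log(t-s(t)+1)$ is small by Lemma 1(a). Let $k_t\ge0$ be the least integer such that $\pi_v(X^{s(t)})>1-\delta$ for all $v\ge t+k_t$. Since $\ell\ge\log(1/\delta)$, the last display shows that $k_t$ is small.

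*Step 3: conclusion.* Let $j\ge0$ be the least integer with $k_{t-j}\le j$. It exists because $k_0=0$. If $j\ge1$, then $j-1<k_{t-j+1}$, so $j$ is small by (5). Moreover $n(t)\ge s(t-j)$, which gives

$$I(n(t))\ge\Gamma(t-j)-\beta\ge\Gamma(t)-\beta(j+1).$$

The opposite bound is Lemma 3 for the list $\{\hat X_t\}$. Finally,

$$\alpha(t-n(t))\le B(t)+\Gamma(t)-I(n(t)),$$

so the moment bound follows from Lemma 1(a). ∎

#### 2) Computing

Set

$$K=\frac{(1-2^{-\alpha})M}{4},\qquad M'=\Big\lceil\frac M2\Big\rceil,\qquad g=\Big\lceil\frac{4\beta\tau}{\alpha M}\Big\rceil .$$

In slot $v$ the server serves two groups of words.

- **Guesses.** For every prefix $y$ of $\hat X_v$, it serves all words $x$ that begin with $y$ and satisfy $h(x)-h(y)\le\log K-2\log(v-|y|+1)$.
- **Decoded words.** Among the unfinished prefixes of $\hat X_v$ whose length is a multiple of $g$, it serves the $M'$ shortest, or all of them if there are fewer.

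We first check the number of cores. Fix $y$ and a real $b$. Among the words beginning with $y$ that have $h(x)-h(y)\in(b-\alpha,b]$, none is a prefix of another. Each has conditional probability at least $2^{-b}$, so there are at most $2^b$ of them. Summing over such layers and over $y$, the number of guesses is at most

$$\frac{K}{1-2^{-\alpha}}\sum_{j\ge1}j^{-2}\le \frac M2 .$$

The two groups therefore fit on $M$ cores.

Next we find when a true word is finished. Put $\Phi(v)=I(n(v))-2\log(v-n(v)+1)$, and define

$$T_s=\min\{v:n(v)\ge s\},\qquad S_s=\min\Big\{u:\ I(s)\le\log K+\inf_{v\ge u}\Phi(v)\Big\}.$$

Let $D_r$ be the time by which all true words with length a multiple of $g$ and at most $r$ are finished. Put $D_r=0$ for $r\le0$.

Let $s$ be a multiple of $g$. In every slot $v$ with $S_s\le v<T_s$, the word $X^s$ is a guess, through $y=X^{n(v)}$. From time $\max(T_s,D_{s-gM'})$ on, it is in the second group until it is finished. So $X^s$ is finished by time

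$$S_s+\tau+b_s,\qquad\text{where } b_s=(D_{s-gM'}-T_s)^+.\tag{9}$$

We claim that $E[b_s]=O(\ell)$. For a multiple $r$ of $g$, the second group ensures $D_r\le\max(T_r,D_{r-gM'})+\tau$. Iterating,

$$b_s\le\max_{j\ge1:\ s-jgM'>0}\big(T_{s-jgM'}+j\tau-T_s\big)^+,$$

where an empty maximum is zero. For $r=s-jgM'$ we have $n(T_s)\ge s$ and $n(T_r-1)<r$. The choice of $g$, together with Lemma 4, Lemma 1(b) and (5), gives

$$2\beta j\tau\le\alpha(s-r)\le I(n(T_s))-I(n(T_r-1))\le2\beta(T_s-T_r)+Z_{T_s}$$

for one nonnegative small family $Z$. Hence $b_s\le Z_{T_s}/(2\beta)$. By (5), $Z_{T_s}\le Z_s^*+O(\log(T_s-s+1))$. The moment bound of Lemma 4 gives

$$E[T_s-s]=\sum_{j\ge0}P\big(s+j-n(s+j)>j\big)\le2^{O(\ell)}.$$

Jensen's inequality now proves the claim.

It remains to bound the age. Let $A'(t)$ count the $s\le t$ with $\max(T_s,S_s+\tau)>t$. For $t\ge\tau$, these are exactly the $s\le t$ with

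$$I(s)>\min\Big\{I(n(t)),\ \log K+\inf_{v\ge t-\tau}\Phi(v)\Big\}.\tag{10}$$

By Lemma 4, $\Gamma-\Phi$ is small. By Lemma 1(b) and (5), so is $\Gamma(t-\tau)-\inf_{v\ge t-\tau}\Phi(v)$. Also $\log K=\log M-O(1)$. Thus $\Theta(t)$ exceeds the threshold in (10) by a small amount, and $E[A'(t)]\le E[A(t)]+O(\ell)$.

Every multiple $s$ of $g$ in $(U(t),t]$ is either unfinished at $t$ or has $T_s>t$. At most $A'(t)/g+1$ of these are counted by $A'(t)$, since (10) defines a final segment of $\{1,\dots,t\}$. By (9), each of the others satisfies $S_s+\tau\le t<S_s+\tau+b_s$. For a given $s$, this holds for $b_s$ values of $t$. Therefore

$$\sum_{t\le T}\Delta(t)\le\sum_{t\le T}\big(A'(t)+2g\big)+g\sum_{s\le T,\ g\mid s}b_s .$$

Take expectations and divide by $T$. Since $g=O(1+\tau/M)$, Lemma 2 gives the upper bound in (3). This completes the proof of Theorem 1. ∎

### E. Back to the computing models

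#### 1) AoI in local computing

*Proof of Theorem 2.* Write $\tau=\tau_l$. Zero-wait computing without speculation has average age $(3\tau-1)/2$. This is the upper bound.

For the lower bound, fix any schedule and a horizon $T$. Let $s_1<\dots<s_N$ be the positive values taken by $U(t)$ for $t\le T$. Put $s_0=0$ and $d_j=s_j-s_{j-1}$. Let $k_j\le\tau$ be the work done on $X^{s_j}$ before time $s_j$.

The function $U$ reaches $s_j$ no earlier than time $s_j+\tau-k_j$. So the indices in $(s_{j-1},s_j]$ contribute to $\sum_{t\le T}\Delta(t)$ at least

$$\frac{d_j(d_j-1)}2+d_j(\tau-k_j)\ge\Big(2\tau-\frac12\Big)d_j-\frac{(\tau+k_j)^2}2 .$$

The last $d=T-s_N$ indices contribute $d(d+1)/2\ge(2\tau-\frac12)d-2\tau^2$. Using $(\tau+k_j)^2\le\tau(\tau+3k_j)$, we obtain

$$\sum_{t\le T}\Delta(t)\ge\Big(2\tau-\frac12\Big)T-\frac\tau2\sum_{j\le N}(\tau+3k_j)-2\tau^2.\tag{11}$$

Let $N'$ be the number of distinct words started before $T$. There is one core, so $N\tau+(N'-N)\le T$.

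A word first started $k$ slots before its generation time is true with conditional probability at most $2^{-\alpha k}$. Choose a constant $k_0$ with $(k-k_0)^+2^{-\alpha k}\le1/3$ for all $k$. Then $E\sum_j(k_j-k_0)^+\le E[N']/3$, and

$$E\sum_{j\le N}(\tau+3k_j)\le E[N\tau+3k_0N+N']\le T+(3k_0+1)\frac T\tau .$$

Substituting in (11) gives $\bar\Delta\ge\frac32\tau-\frac32k_0-1$. ∎

Direct access to the source can only help a server. So Theorem 2 also shows that the term $\tau/M$ cannot be removed from the error in (3).

#### 2) AoI in remote computing

As in [2], let a message need $c$ cycles. Let a local core and an edge core run $f_l$ and $f_s$ cycles per slot, with $c/f_l$ and $c/f_s$ integers. Let the link deliver an $l$-bit packet with probability $\mu$ in each slot. Then $C=R:=\mu l$ and $V_W=R(l-R)$.

For $R>H$, optimal remote computing is fresher than optimal local computing when

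$$\frac{V_X+R(l-R)}{2H(R-H)}+\Big(\frac c{f_s}-\frac{\log M}H\Big)^+<\frac{3c}{2f_l},\tag{12}$$

and it is staler when the inequality is reversed. Both statements require the two sides to differ by more than the error terms of Theorems 1 and 2.

## IV. Numerical Analysis

Take a binary source with letter probabilities $0.9$ and $0.1$, so that $H\approx0.469$ and $V_X\approx0.904$. Let $l=1$ and $\tau=\tau_l=40$. The table evaluates the leading terms of (4) and (3). These are not simulated or exact ages, and the error constants have not been evaluated.

| Link rate $R$ | Decode-then-compute | $M=2^8$ | $M=2^{12}$ |
|---|---|---|---|
| 0.5 | 79.7 | 62.6 | 54.1 |
| 0.6 | 49.3 | 32.3 | 23.7 |
| 0.9 | 42.5 | 25.4 | 16.9 |

The leading term for local computing is $60$. Each doubling of $M$ lowers the remote term by $1/H\approx2.1$ slots, until the computing term vanishes. At $R=0.5$, adding cores reverses the inequality (12), although an edge core is no faster than the local one.

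## V. Conclusions

For histories of an i.i.d. source, deterministic black-box computing and symmetric feedback channels with $C>H$, we determined the minimum average AoI over all protocols, up to the error in (3). To this accuracy, the link contributes a queueing term set by entropy, capacity and dispersion. The server contributes its computing time less $\log M/H$, down to zero. A single local core gains only a bounded amount from speculation.

Random computing times, channels without feedback, messages that forget their past, and simultaneous local and remote computing are not covered by these results.

## References

[1] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] Q. Kuang, J. Gong, X. Chen and X. Ma, "Age-of-information for computation-intensive messages in mobile edge computing," arXiv:1901.01854.

[3] Q. Kuang, J. Gong, X. Chen and X. Ma, "Analysis on computation-intensive status update in mobile edge computing," arXiv:2002.06400.

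[4] P. Zou, O. Ozel and S. Subramaniam, "Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing," arXiv:1912.02692.

[5] J. Gong, Q. Kuang and X. Chen, "Joint transmission and computing scheduling for status update with mobile edge computing," arXiv:2002.09719.

[6] J. Zhu and J. Gong, "Optimizing peak age of information in MEC systems: Computing preemption and non-preemption," arXiv:2404.02700.

[7] V. Ramani, I. Seskar and R. D. Yates, "Timely and energy-efficient multi-step update processing," arXiv:2411.19854.

[8] J. Zhong and R. D. Yates, "Timeliness in lossless block coding," *Data Compression Conference*, 2016.

[9] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[10] K. Lee et al., "Outatime: Using speculation to enable low-latency continuous interaction for mobile cloud gaming," *ACM MobiSys*, 2015.

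[11] Z. Fang et al., "Seeing sooner: Speculative action execution in edge-cloud collaboration for AI glasses," arXiv:2612.01152.

[12] A. K. Uht, V. Sindagi and K. Hall, "Disjoint eager execution: An optimal form of speculative execution," *MICRO*, 1995.

[13] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. thesis, Georgia Institute of Technology, 1967.

[14] S. Pankratov and D. Alistarh, "Speculative decoding speed-of-light: Optimal lower bounds via branching random walks," preprint, 2025.

[15] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[16] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011.

[17] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2015.

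[18] A. Lalitha, A. Khina, T. Javidi and V. Kostina, "Real-time binary posterior matching," *IEEE ISIT*, 2019.

[19] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2013.

[20] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.
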